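# THE SINE TRANSFORM, AND TOEPLITZ PRODUCTS OVER ANY RING, IN $O(n(\log n)^{1/2+\varepsilon})$ ARITHMETIC OPERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, for every $\varepsilon>0$, an $n\times n$ Toeplitz matrix over an arbitrary ring can be applied to a vector in $O(n(\log n)^{1/2+\varepsilon})$ ring operations. Equivalently, two polynomials of degree less than $n$ can be multiplied at this cost. The only constants are integers, so no roots of unity and no divisions are required. The same bound follows for the discrete sine transform in real arithmetic, for the complex Fourier transform of any length, and for one conjugate gradient step with the sine transform preconditioner of Boman and Koltracht. The bounds count exact operations in a straight-line program whose constants are precomputed and may be of any size. They are asymptotic, and they assert nothing about rounding errors or bit complexity.

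**Key words.** Toeplitz matrix, fast sine transform, convolution, Kronecker product, arithmetic complexity

**AMS subject classifications.** 65T50, 65Y20, 65F10, 68W30

**0. Introduction.** Since the work of Strang [24], a standard way to solve a positive definite Toeplitz system

$$Ax=b,\qquad A=(a_{i-j})_{i,j=0}^{n-1},\tag{1}$$

has been the conjugate gradient algorithm with a preconditioner that a fast transform diagonalizes. Boman and Koltracht [9] carried out this plan with the sine transform

$$S_1=\sqrt{\frac2{n+1}}\left(\sin\frac{jk\pi}{n+1}\right)_{j,k=1}^n .$$

They used $S_1$ both for the preconditioner and for the product $Ax$, so that a real problem is solved without leaving the real numbers. For positive generating functions in the Wiener class, the number of iterations needed for a fixed tolerance is bounded. The cost of solving (1) is then the cost of a few transforms, namely $O(n\log n)$. This raises two questions.

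*Question* 1. How far below $n\log n$ can the cost of $S_1x$ and of $Ax$ be brought?

*Question* 2. Can $Ax$ be computed equally fast within whatever number system contains the data, for instance the rationals, where neither sines nor roots of unity of high order are available?

Until recently, progress on Question 1 concerned the constant in front of $n\log n$; see [2]. In 2026 a preprint of OpenAI [19], based on a network from [20], reduced the cost of the complex Fourier transform and of complex convolution to $O(n(\log n)^{1-\delta})$ with $\delta=10^{-13}$. This is the closest earlier work.

For Question 2, the best earlier bound known to us over the rationals, or over a general ring, is $O(n\log n\log\log n)$. It is due to Schönhage and Strassen [22] and Cantor and Kaltofen [12]. Pospelov [21] showed that over the rationals it cannot be improved within a class of algorithms that contains these methods. In a fixed positive characteristic the factor $\log\log n$ can be replaced by $2^{O(\log^*n)}$ [17]. Over finite fields it can be removed under a hypothesis on primes in arithmetic progressions [16].

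We prove the bound

$$O\bigl(n(\log n)^{1/2+\varepsilon}\bigr)\tag{2}$$

for $Ax$ over every ring (Theorem 4.4 and Corollary 5.1), and for $S_1x$ in real arithmetic. The count is the usual one of algebraic complexity theory, described in §1. Unlike [19], we do not charge for preparing the constants or for index calculations. Large constants cannot be avoided, since complex convolution with bounded constants requires $\Omega(n\log n)$ operations [11].

The proof has two main new parts. The first replaces a Fourier transform on $m$ groups of indices by $m^{1/2+\varepsilon}$ transforms on one group, on average over many vectors. It rests on a commutator identity which makes a sum of $m$ such transforms almost as cheap as one. The second part converts cyclic convolution of length $t^d$ into $d$-dimensional cyclic convolution of side $t$. Zero padding enlarges the data by a factor exponential in $d$. Our conversion is exact, and it enlarges the data by a factor $d^{o(1)}$.

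Several ideas are borrowed. From [19], [20] we take the plan of finding one finite network that saves partial transforms and then applying it recursively. The passage to transforms of coprime lengths in §3.2 also follows the plan of [19]. The recursion in §4 has the shape used for integers by Harvey and van der Hoeven [15], whose conversion to $d$ dimensions is approximate and requires complex numbers. Other sources are named where they are used.

Section 1 fixes the model. The network is built in §2 and applied to Kronecker products in §3. Section 4 treats convolution, and §5 returns to the sine transform and to (1). The Appendix factors some small matrices.

**1. The model of computation.** A *program* over a commutative ring $R$ is a fixed sequence of steps. Each step adds or subtracts two earlier values, multiplies an earlier value by a constant from $R$, or multiplies two earlier values. The *cost* is the number of steps. Values may be reused and reordered freely.

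Steps of the first two kinds are *linear*, and so is a program that has no others. A program with two groups of inputs is *bilinear* if each nonlinear step multiplies a linear form in the first group by a linear form in the second, and the outputs are linear combinations of these products.

Two simple facts will be used.

*Fact* 1. Let $R'$ be a commutative extension of $R$ with a finite basis containing $1$. A linear program over $R'$ for a matrix with entries in $R$ gives one over $R$, by computing with coordinates. The cost grows by a factor depending only on the size of the basis.

*Fact* 2. If a program treats $W$ independent instances of a problem, then any $V\ge W$ instances can be treated at no more than twice the cost per instance. One forms batches of $W$ and fills the last with zeros.

A *monomial* matrix is a permutation matrix times an invertible diagonal matrix. We write $M\sim M'$ if $M=\Pi M'\Pi'$ with $\Pi,\Pi'$ monomial. This relation is preserved by Kronecker products, and it changes the cost by at most two steps per entry of the vector. The matrix units are denoted by $E_{jk}$.

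Throughout the paper $p$ is $2$ or $3$, and $\Lambda=\mathbb Z[1/p]$. Both values are needed only to remove denominators at the end. We recall that if $x\in\mathbb Z[1/t]$, then $\binom xj\in\mathbb Z[1/t]$. Indeed, $x$ is an $\ell$-adic limit of integers for every prime $\ell$ not dividing $t$.

**2. Networks.** Let $G$ be the additive group of $m\times m$ matrices over the field $\mathbb F_p$. Its group ring $\Lambda[G]$ has a basis $\{z_M\}_{M\in G}$ with $z_Mz_{M'}=z_{M+M'}$. Put $z_j=z_{E_{jj}}$. In §3 the element $z_M$ will act as a Fourier transform on $\operatorname{rank}M$ out of $m$ groups of indices. This motivates the following definition.

DEFINITION 1. *A network is a linear program over $\Lambda[G]$ in which every constant is an element of $\Lambda$ or one of the $z_M$. A multiplication by $z_M$ has price $\operatorname{rank}M$, and all other steps have price zero. For a matrix $P$ over $\Lambda[G]$, let*

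$$\pi(P)=\inf_{N\ge1}\frac1N\,(\text{least total price of a network for }P\otimes I_N).$$

Matrices over $\Lambda$ will be called *constant*. For them $\pi=0$. Running networks in succession or side by side gives

$$\pi(PQ)\le\pi(P)+\pi(Q),\qquad \pi(P+Q)\le\pi(P)+\pi(Q),\qquad \pi(P\otimes I_N)=N\pi(P).$$

The aim of this section is to multiply by elements $z_M$ with $\operatorname{rank}M=m$ at an average price close to $\sqrt m$.

**2.1. Two matrices of low rank.** The following construction is that of Frankl and Wilson [14].

LEMMA 2.1. *Let $\eta>0$. For arbitrarily large $m$ there are $m\times m$ matrices $K$ over $\Lambda$ and $L$ over $\mathbb F_p$ such that*

(i) *$K_{jj}=1$ and $L_{jj}=1$, and for $j\ne k$ at least one of $K_{jk}$, $L_{jk}$ is zero;*

(ii) *$L$ is symmetric and has rank $\rho\le m^\eta$;*

(iii) *$K=K'K''^{\,T}$, where $K'$ and $K''$ are matrices over $\Lambda$ with $r\le m^\eta$ columns.*

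*Proof.* Fix a power $q$ of $p$ with $1/(q+1)<\eta$. Number the $m=\binom h{q^2-1}$ subsets of size $q^2-1$ of a set with $h$ elements. Let $s_{jk}$ be the size of the intersection of subsets $j$ and $k$, and put

$$L_{jk}=\binom{s_{jk}}{q-1}\bmod p,\qquad K_{jk}=\kappa(s_{jk}),\qquad \kappa(s)=\binom{(s+1)/q-1}{q-1}.$$

By Lucas's theorem, $L_{jk}$ is $1$ if $s_{jk}\equiv-1 \pmod q$ and is $0$ otherwise. Also $\kappa(iq-1)$ is $0$ for $1\le i<q$ and is $1$ for $i=q$. This proves (i).

The number $\binom{s_{jk}}i$ counts the $i$-element sets contained in both subsets. The matrix of these numbers is therefore $N_iN_i^T$, where $N_i$ is a zero–one matrix with $\binom hi$ columns. Hence $\rho\le\binom h{q-1}$.

The polynomial $\kappa$ has degree $q-1$ and maps $\mathbb Z$ into $\Lambda$. By Newton's formula it is a $\Lambda$-linear combination of the $\binom si$ with $i<q$. Thus $K$ has the required factorization with $r=\sum_{i<q}\binom hi$. As $h\to\infty$, both $r$ and $\rho$ are $O(m^{1/(q+1)})$. □

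For example, when $q=2$ the subsets are triples, $L_{jk}=s_{jk}\bmod 2$, and $K_{jk}=(s_{jk}-1)/2$. This pair occurs in the network of [19], [20]. We use large $q$, and we use the pair in a different way.

**2.2. Linear pencils.**

DEF­INITION 2. *Let $g=(g_1,\dots,g_m)$ be a family of matrices of order $e$ over $\Lambda[G]$. Then $\alpha(g)$ is the least number such that*

$$\pi\Bigl(\sum_jB_j\otimes g_j\Bigr)\le\alpha(g)\,We$$

*for all $W$ and all constant matrices $B_1,\dots,B_m$ of order $W$.*

For the family $z=(z_1,\dots,z_m)$ the obvious bound is $\alpha(z)\le m$. The next result is the key step of the paper.

PROPOSITION 2.2. *With $m,r,\rho$ as in Lemma 2.1, $\alpha(z)\le128\,r^2\rho$.*

*Proof.* Consider the free module with basis $\{e_S\}$, $S\subseteq\{1,\dots,m\}$. Define the usual anticommuting matrices $c_j$ by

$$c_j^Te_S=(-1)^{\#\{i\in S:\,i<j\}}e_{S\cup\{j\}}\quad\text{if } j\notin S,\qquad c_j^Te_S=0\quad\text{if }j\in S.$$

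They satisfy $c_jc_k^T+c_k^Tc_j=\delta_{jk}I$. The projection $\nu_j=c_j^Tc_j$ commutes with $c_k^T$ for $k\neq j$, while $\nu_jc_j^T=c_j^T$ and $c_j^T\nu_j=0$.

For a family $g$ of order $e$, put $H(g)=\sum_kc_k^T\otimes g_k$. If $B=\sum_jB_j\otimes c_j\otimes I_e$, then

$$B\,(I_W\otimes H(g))+(I_W\otimes H(g))\,B=\sum_jB_j\otimes I_{2^m}\otimes g_j .$$

Since $B$ is constant, it follows that

$$\alpha(g)\le\frac{2\,\pi(H(g))}{2^me}.\tag{3}$$

Next let $g$ and $h$ be two families of order $e$, and suppose that

$$g_jh_k=h_kg_j\quad\text{whenever } j\ne k\text{ and }K_{jk}\ne0.\tag{4}$$

Write $gh$ for the family $(g_jh_j)_j$. For $1\le l\le r$ put

$$X_l=\sum_jK'_{jl}\,\nu_j\otimes g_j,\qquad Y_l=\sum_kK''_{kl}\,c_k^T\otimes h_k .$$

Then

$$\sum_{l=1}^r(X_lY_l-Y_lX_l)=\sum_{j,k}K_{jk}\bigl(\nu_jc_k^T\otimes g_jh_k-c_k^T\nu_j\otimes h_kg_j\bigr)=H(gh),$$

because (4) removes every term with $j\ne k$. Each $X_l$ and each $Y_l$ occurs twice on the left. Thus (3) gives

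$$\alpha(gh)\le4r\bigl(\alpha(g)+\alpha(h)\bigr).\tag{5}$$

We apply this to two families acting on the free module with basis $\{e_v\}$, $v\in\mathbb F_p^m$. Let $y_k$ be the permutation that adds $1$ to the $k$th coordinate of $v$. Let $a_j$ be the diagonal matrix with

$$a_je_v=z_{E_{jj}L\operatorname{diag}(v)}\,e_v .$$

Directly from these definitions,

$$a_jy_k=z_{L_{jk}E_{jk}}\;y_ka_j .\tag{6}$$

The $y_k$ are constant, so $\alpha(y)=\alpha(y^{-1})=0$. To bound $\alpha(a)$, let $D$ be the block diagonal matrix whose block at $S$ is $\prod_{j\in S}a_j$. Then

$$H(a)=D\Bigl(\sum_jc_j^T\otimes I\Bigr)D^{-1}.$$

Each diagonal entry of $D$ is $z_M$ with $M=(\sum_{j\in S}E_{jj})L\operatorname{diag}(v)$, and this matrix has rank at most $\rho$. By (3), $\alpha(a)\le4\rho$. In the same way $\alpha(a^{-1})\le 4\rho$.

Suppose that $j\neq k$ and $K_{jk}\ne0$. Then $L_{jk}=L_{kj}=0$, so by (6) both $a_j$ and $y_j$ commute with both $a_k$ and $y_k$. Therefore (4) holds for the pairs $(a,y)$, $(a^{-1},y^{-1})$, and $(a^{-1}y^{-1},ay)$. Applying (5) to these pairs in turn gives

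$$\alpha(ay)\le16r\rho,\qquad\alpha(a^{-1}y^{-1})\le16r\rho,\qquad\alpha(a^{-1}y^{-1}ay)\le128r^2\rho .$$

Finally, $a_j^{-1}y_j^{-1}a_jy_j=z_jI$ by (6), since $L_{jj}=1$. □

**2.3. Polynomials of low degree.** We pass from pencils to polynomials by the classical linearization of forms through generalized Clifford algebras; see [4].

LEMMA 2.3. *Let $P$ have at most $W$ rows and at most $W$ columns. Suppose that its entries are polynomials over $\Lambda$ in $z_1,\dots,z_m$ of degree at most $b$, where $b\ge1$. Then $\pi(P)\le2(b+1)\alpha(z)W$.*

*Proof.* Pad $P$ with zeros to order $W$, and write

$$\hat P=\begin{pmatrix}0&P\\0&0\end{pmatrix}=\sum_{i=1}^JN_i\,u_{i1}\cdots u_{ib}.$$

Here each $u_{il}$ is $1$ or one of the $z_j$, and each $N_i$ is constant and vanishes outside the upper right block. All products $N_iN_{i'}$ are zero, so the $N_i$ commute.

Let $C_i$ be the weighted cyclic shift of block order $b+1$ with weights $N_i,u_{i1}I,\dots,u_{ib}I$. Let it act on the tensor product of one space of dimension $2W$ and $J$ spaces of dimension $b+1$, with the shift taking place in the $i$th of the latter. Then the $C_i$ commute, and

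$$C_i^{b+1}=N_iu_{i1}\cdots u_{ib}\otimes I.$$

Let $\zeta$ be a primitive complex root of unity of order $b+1$. Let $X$ be the cyclic shift of order $b+1$ and $Y=\operatorname{diag}(1,\zeta,\dots,\zeta^b)$, so that $YX=\zeta XY$. Put

$$\Gamma_i=Y^{\otimes(i-1)}\otimes X\otimes I^{\otimes(J-i)}.$$

Then $\Gamma_i^{b+1}=I$, and $\Gamma_{i'}\Gamma_i=\zeta\Gamma_i\Gamma_{i'}$ for $i<i'$.

If $vu=\zeta uv$, then $(u+v)^{b+1}=u^{b+1}+v^{b+1}$, because the intermediate Gaussian binomial coefficients vanish at $\zeta$. Induction on the number of terms gives

$$\Bigl(\sum_iC_i\otimes\Gamma_i\Bigr)^{b+1}=\hat P\otimes I .$$

This identity persists when $\zeta$ is replaced by the integer matrix of multiplication by $\zeta$ on $\mathbb Z[\zeta]$. For some $N$, therefore, $\hat P\otimes I_N$ is the $(b+1)$st power of a matrix $B_0+\sum_jB_jz_j$ with constant $B_j$ of order $2WN$. Hence

$$N\pi(P)\le\pi(\hat P\otimes I_N)\le(b+1)\,\alpha(z)\,2WN.\qquad\square$$

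**2.4. Elements of full rank.** The last step splits the paths of a circuit at a small set of vertices, in the manner of Valiant [25]. The set is chosen by Hamming weight, as in the nonrigidity arguments of [1], [3].

THEOREM 2.4. *Let $\theta>1/2$. There are $m\ge2$, $W\geq1$, and matrices $M_1,\dots,M_W\in G$ of rank $m$ such that $\operatorname{diag}(z_{M_1},\dots,z_{M_W})$ has a network of price at most $Wm^\theta/4$.*

*Proof.* Take $m\ge3$ from Lemma 2.1, with $1/2+3\eta<\theta$. Put

$$E=\bigotimes_{j=1}^m\begin{pmatrix}1&0\\z_j&1\end{pmatrix},\qquad E'=\bigotimes_{j=1}^m\begin{pmatrix}1&-z_j^{-1}\\0&1\end{pmatrix}.$$

Form a directed graph with vertices $(S,i)$, where $S\subseteq\{1,\dots,m\}$ and $0\le i\le m$. From $(S,i-1)$ there is an edge of weight $1$ to $(S,i)$. If $i\notin S$, there is also an edge of weight $z_i$ to $(S\cup\{i\},i)$. The $(S',S)$ entry of $E$ is the total weight of the paths from $(S,0)$ to $(S',m)$.

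Let $s=\sqrt{m\ln m}$, and call $(S,i)$ *exceptional* if $\bigl||S|-m/2\bigr|\ge s$. By Hoeffding's inequality the number of exceptional vertices is at most

$$(m+1)\,2^m\cdot2e^{-2s^2/m}\le 3\cdot2^m/m\le2^m .$$

Cut every path that meets an exceptional vertex at the first and at the last such vertex. This gives

$$E=P_0+P_1YP_2 .$$

Here $P_0$ collects the paths with no exceptional vertex. The matrix $P_2$ collects the initial segments, and $P_1$ collects the final segments. The matrix $Y$ collects all paths between exceptional vertices, including those of length zero.

A path counted in $P_0$, $P_1$, or $P_2$ has no exceptional vertex except possibly at one end. Its weight therefore has degree at most $2s+1$. Lemma 2.3 gives

$$\pi(P_i)\le4(s+1)\alpha(z)2^m,\qquad i=0,1,2.$$

Every path from $(S,i)$ to $(S',i')$ has weight $\prod_{j\in S'}z_j\prod_{j\in S}z_j^{-1}$. Thus $Y=\Delta Y_0\Delta^{-1}$, where $Y_0$ is constant and $\Delta$ is diagonal with entries of the form $z_M$. Hence $\pi(Y)\le2m\cdot3\cdot2^m/m$. By Proposition 2.2,

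$$2^{-m}\pi(E)\le12(s+1)\alpha(z)+6=O\bigl(m^{1/2+3\eta}\sqrt{\ln m}\bigr).$$

The matrix $E'$ arises from $E$ by the automorphism $z_M\mapsto z_{-M}$, which preserves prices, followed by a constant similarity. So $\pi(E')=\pi(E)$. Now

$$EE'E=\bigotimes_{j=1}^m\begin{pmatrix}0&-z_j^{-1}\\z_j&0\end{pmatrix}.$$

This is a signed permutation times a diagonal matrix with entries $z_M$, where each $M=\operatorname{diag}(\pm1,\dots,\pm1)$ has rank $m$. For large $m$ we have $3\pi(E)<2^mm^\theta/4$. The theorem follows from Definition 1, with $W$ a suitable multiple of $2^m$. □

**3. Kronecker products.** In this section $\theta>1/2$ is fixed, and implied constants may depend on it.

**3.1. Powers of one matrix.** Let $\omega=e^{2\pi i/p}$ and $F=(\omega^{jk})_{j,k=0}^{p-1}$. For $p=2$, the matrix $F^{\otimes k}$ is the Walsh–Hadamard transform.

THEOREM 3.1. *For $k\ge1$, the matrix $F^{\otimes k}$ has a linear program over $\Lambda[\omega]$ of cost $O(p^kk^\theta)$.*

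*Proof.* Let $p^k\tau(k)$ be the least cost. Fix $m$, $W$, and the network of Theorem 2.4.

For $f\ge1$, consider vectors indexed by pairs $(X,Y)$ of $m\times f$ matrices over $\mathbb F_p$. Put $\mathcal F=F^{\otimes2mf}$ and

$$Z_M=\mathcal F^{-1}\operatorname{diag}\bigl(\omega^{\operatorname{tr}(X^TMY)}\bigr)\mathcal F .$$

Then $z_M\mapsto Z_M$ is a representation of $\Lambda[G]$. We claim that

$$Z_M\sim F^{\otimes 2f\operatorname{rank}M}\otimes I.\tag{7}$$

Invertible linear substitutions in $X$ and in $Y$ bring $M$ to the form $I\oplus0$. Conjugation by $\mathcal F$ turns a linear permutation of the indices into another such permutation. So we may assume that $M=I\oplus0$. Then $Z_M$ is, after reordering, a Kronecker product of an identity and $f\operatorname{rank}M$ copies of the matrix of order $p^2$ with entries

$$p^{-2}\sum_{u,v\in\mathbb F_p}\omega^{uv+u(x'-x)+v(y'-y)}=p^{-1}\,\omega^{-xy}\,\omega^{xy'+yx'}\,\omega^{-x'y'} .$$

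This matrix is equivalent under $\sim$ to $F\otimes F$, which proves (7).

Now run the network with a vector of length $p^{2mf}$ in place of each value. By (7), a step of price $l$ costs at most $l\tau(2f)+2$ per entry. Any other step costs one operation per entry, and the number of steps does not depend on $f$. Again by (7), the output consists, up to monomial factors, of $\mathcal F$ applied to $W$ arbitrary vectors. The cost per entry of these $W$ vectors is at most $\frac14m^\theta\tau(2f)+O(1)$.

For large $k$ write $k=2mf+k_0$ with $W\le k_0<W+2m$. Apply $k_0$ of the factors directly. It remains to apply $\mathcal F$ to $p^{k_0}\ge W$ vectors. By Fact 2,

$$\tau(k)\le\tfrac12m^\theta\,\tau(2f)+O(1),\qquad 2f\le k/m .$$

Induction gives $\tau(k)=O(k^\theta)$. □

COROLLARY 3.2. *Let $U=I+E_{01}$, of order $p$. Then $U^{\otimes k}$ has a linear program over $\Lambda$ of cost $O(p^kk^\theta)$.*

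*Proof.* Adjoin to $\Lambda[\omega]$ an indeterminate $a$ subject to

$$a(1+a)(1+pa)(1+pa+pa^2)=1 .$$

The resulting ring has a finite basis over $\Lambda$ containing $1$, and all four factors on the left are units. Over this ring, let $\mathcal G$ be the group generated by $F$ and the invertible diagonal matrices. Since $F^{-1}\sim F$, Theorem 3.1 and Fact 1 show that it is enough to prove $U\in\mathcal G$.

Let $\mathbf 1$ be the vector of ones. Put

$$C=I+a\mathbf 1\mathbf 1^T=F\operatorname{diag}(1+pa,1,\dots,1)F^{-1},\qquad D=\operatorname{diag}(1+a,a,\dots,a),$$

and let $V=F^{-1}D^{-1}C\in\mathcal G$. Then $Ve_0=e_0$. Row $0$ of $V$ is $(1,\beta,\dots,\beta)$, where

$$\beta=\frac{1+pa+pa^2}{pa(1+a)}.$$

With $D_j=I+aE_{jj}$ and $\gamma=a\beta/(1+a)$, we obtain

$$N:=D_0^{-1}V^{-1}D_0V=I+\gamma\sum_{j\ge1}E_{0j},\qquad D_1^{-1}ND_1N^{-1}=I+a\gamma E_{01}.$$

Since $a\gamma$ is a unit, the last matrix is diagonally similar to $U$. □

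**3.2. Products of different matrices.** Let $R$ be a subring of $\mathbb Q$ containing $\Lambda$, and let $\sigma$ be a positive integer.

DEFINITION 3. *An invertible matrix $M$ of order $Q$ over $R$ is $\sigma$-admissible if $M^{-1}\sim M$ and $M$ is a product of at most $\sigma$ rectangular matrices of the following kind. Each has at most $\sigma Q$ rows and columns, with at most $\sigma$ nonzero entries in any row or column, and every nonzero entry is a sum of at most $\sigma$ units of $R$.*

If $M$ is $\sigma$-admissible, then so are $M\oplus I$ and $M\otimes I$.

PROPOSITION 3.3. *Let $M_1,\dots,M_J$ be $\sigma$-admissible, and let $w=2(\sigma^2+2)$. Then $M_1\otimes\cdots\otimes M_J$ can be applied to any number $V\ge w^J$ of vectors at a cost of $O(\sigma^5J^\theta)$ per entry.*

*Proof.* Call a matrix a *round* if it is equivalent under $\sim$ to a direct sum of copies of $U$ and an identity. A Kronecker product of $J$ rounds is equivalent to a direct sum of matrices $U^{\otimes j}$ with $j\le J$. By Corollary 3.2 it costs $O(J^\theta)$ per entry. In view of Fact 2, it suffices to write $M\otimes I_w$ as a product of $O(\sigma^5)$ rounds whenever $M$ is $\sigma$-admissible.

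We regard $M\otimes I_w$ as acting in place on $w$ vectors of length $Q$. Select two of them, $x$ and $y$. As in [6], [19], we borrow the others as workspace and restore them afterwards. Write $M=A_s\cdots A_1$ as in Definition 3. Among the other coordinates choose disjoint blocks $u_1,\dots,u_s$, where $u_i$ has as many entries as $A_i$ has rows. At most half of all coordinates are now in use. Perform the updates

$$u_1\leftarrow u_1+A_1x,\qquad u_i\leftarrow u_i+A_iu_{i-1}\quad(i=2,\dots,s),\qquad y\leftarrow y+u_s,$$

and undo the updates of the $u_i$ in reverse order. This adds to $y$ the vector $Mx$ and a linear function of the original $u_i$. Repeat the procedure without the first update, and with $y\leftarrow y-u_s$. The net effect is $y\leftarrow y+Mx$.

Expand the entries of each $A_i$ as sums of units. Each update is then described by a bipartite multigraph of degree at most $\sigma^2$ whose edge weights are units. By König's theorem this graph is a union of at most $\sigma^2$ matchings. Each matching is a round, since a diagonal similarity makes its weights equal to one. When $p=3$, every matched pair is grouped with one unused coordinate. Thus $y\leftarrow y+Mx$ is a product of $O(\sigma^3)$ rounds.

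Since $M^{-1}\sim M$, the same is true of $x\leftarrow x-M^{-1}y$. The three updates

$$y\leftarrow y+Mx,\qquad x\leftarrow x-M^{-1}y,\qquad y\leftarrow y+Mx$$

send $(x,y)$ to $(-M^{-1}y,Mx)$. This map is equivalent under $\sim$ to $M\oplus M$. Treating the $w/2$ pairs of vectors in turn takes $O(\sigma^5)$ rounds. □

**4. Convolution without roots of unity.** Let $\mathcal P_2$ be the set of primes congruent to $1$ modulo $4$, and let $\mathcal P_3$ be the set of those congruent to $3$. Let $R=R_p$ be the subring of $\mathbb Q$ generated by $1/p$ and the reciprocals of the primes in $\mathcal P_p$. No prime is a unit in both $R_2$ and $R_3$.

We write $C_t$ for the cyclic group of order $t$. A product in the group ring $R[C_t^d]$ is a $d$-dimensional cyclic convolution of side $t$.

**4.1. Removing the carries.** When exponents are written in base $t$, the groups $C_{t^d}$ and $C_t^d$ differ only by the carries between digits. We join their group rings by a line of algebras. Deformation is a familiar tool for bilinear problems [7], [23], and the fractional powers below resemble the weights of [13]. The point here is that the deformation can be undone cheaply at both ends of the line.

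PROPOSITION 4.1. *For each $d\ge2$ there are positive integers $u_d$ and $v_d$, with $v_d/u_d\le d^{o(1)}$ as $d\to\infty$, that have the following property. If the integer $t\ge2$ is a unit in $R$, then $u_d$ independent products in $R[C_{t^d}]$ reduce bilinearly to $v_d$ products in $R[C_t^d]$ and $O(t^d)$ linear steps. The implied constant depends only on $d$.*

*Proof.* Let $\lambda$ be an indeterminate. Let $\mathcal B$ be the commutative $R[\lambda]$-algebra with generators $y_1,\dots,y_d$ and relations

$$y_i^t=(1-\lambda)y_{i+1}+\lambda,\qquad i=1,\dots,d,\tag{8}$$

where $y_{d+1}=1$. The relations are monic and triangular. Hence the monomials $y^a=y_1^{a_1}\cdots y_d^{a_d}$ with $0\le a_i<t$ form a basis of $\mathcal B$.

To reduce a product of two basis elements, apply (8) for $i=1,\dots,d$ in that order. When its turn comes, $y_i$ has exponent at most $2t-1$, so one substitution suffices. The structure constants of $\mathcal B$ therefore have degree at most $d$ in $\lambda$.

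For $e\in\{0,1\}$, setting $\lambda=e$ gives the group ring of $H_e$, where $H_0=C_{t^d}$ and $H_1=C_t^d$. If $g_i$ is the image of $y_i$, then the monomials $g^a$ list the elements of $H_e$. Put $\delta=\lambda-e$. We claim that for each $\nu\ge1$ there is an isomorphism of $R[\delta]$-algebras

$$\mathcal B/(\delta^\nu)\;\cong\;R[H_e][\delta]/(\delta^\nu)\tag{9}$$

which can be applied in either direction in $O(t^d)$ linear steps, with a constant depending only on $d$ and $\nu$.

Working in the ring on the right, put $Y_{d+1}=1$. For $i=d,\dots,1$ define

$$h_i=g_i^{-t}\bigl((1-\lambda)Y_{i+1}+\lambda\bigr)-1,\qquad Y_i=g_i\sum_{j<\nu}\binom{1/t}{j}h_i^j .$$

By downward induction, $h_i$ is divisible by $\delta$, and $Y_i\equiv g_i$ modulo $\delta$. The binomial series then shows that $Y_i^t=g_i^t(1+h_i)$. So the $Y_i$ satisfy (8), and $y_i\mapsto Y_i$ defines a homomorphism. It sends $y^a$ to

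$$g^a\prod_{i=1}^d\;\sum_{j<\nu}\binom{a_i/t}{j}h_i^j .$$

The same induction bounds the number of terms in each $h_i$ by a function of $d$ and $\nu$ alone. In the bases $\{\delta^jy^a\}$ and $\{\delta^jg^a\}$, the homomorphism therefore has matrix $I+N$, where $N$ has a bounded number of nonzero entries per column and raises the power of $\delta$. The inverse is $\sum_{j<\nu}(-N)^j$, which also has a bounded number of nonzero entries per column. This proves the claim.

By Behrend's theorem [5], there is a set $\mathcal S$ of $u_d=d^{1-o(1)}$ integers in $[0,d/2)$ with no nontrivial three-term arithmetic progression. Let the given factors be $f_s,f'_s\in R[H_0]$ for $s\in\mathcal S$. Then $f_sf'_s$ is the coefficient of $\lambda^{2s}$ in

$$\Bigl(\sum_{s\in\mathcal S}f_s\lambda^s\Bigr)\Bigl(\sum_{s\in\mathcal S}f'_s\lambda^s\Bigr)\bmod\lambda^d .$$

Use (9) with $e=0$ and $\nu=d$ to move these two factors to $\mathcal B/(\lambda^d)$. Lift them to elements of $\mathcal B$ whose coordinates have degree less than $d$. The coordinates of their product in $\mathcal B$ have degree less than $3d$, so they are determined by their residues modulo $(\lambda-1)^{3d}$. Changing between powers of $\lambda$ and powers of $\lambda-1$ takes $O(t^d)$ steps.

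By (9) with $e=1$ and $\nu=3d$, it remains to multiply two polynomials of degree less than $3d$ over $R[H_1]$. The bilinear algorithm of [12], which is valid over any ring, does this with $v_d=O(d\log d)$ products in $R[H_1]$ and a number of additions depending only on $d$. We then return to $\mathcal B$, reduce modulo $\lambda^d$, and apply (9) once more. □

**4.2. Reducing the dimension.** We first choose $t$.

LEMMA 4.2. *As $X\to\infty$, there is a squarefree integer $t$ with $X\le t\le(1+o(1))X$ whose prime factors belong to $\mathcal P_p$ and lie between $\ln X$ and $(\ln X)^4$. The number $J$ of its prime factors, and the number $\psi=\prod_{\ell\mid t}(\ell+1)$ formed from them, satisfy*

$$J\le(1+o(1))\frac{\ln X}{\ln\ln X},\qquad\psi=(1+o(1))\,t .$$

*Proof.* Multiply consecutive primes of $\mathcal P_p$, starting above $\ln X$, for as long as the product $t_0$ does not exceed $X/(\ln X)^2$. By the prime number theorem for progressions, these primes and the next one are at most $4\ln X$. Thus

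$$(\ln X)^2\le X/t_0\le4(\ln X)^3.$$

Multiply $t_0$ by the least prime of $\mathcal P_p$ that is at least $X/t_0$. This prime is $(1+o(1))X/t_0$, and it has not been used before. The bound on $J$ follows from $(\ln X)^J\le t$. Finally, $1\le\psi/t\le\exp(J/\ln X)$. □

The next reduction is a polynomial transform in the sense of Nussbaumer [18], arranged as a Kronecker product.

PROPOSITION 4.3. *Fix $d\ge3$ and $\varepsilon>0$, and let $t$ be as in Lemma 4.2 with $X$ large. A product in $R[C_t^d]$ reduces bilinearly to $\psi^{d-1}$ products in $R[C_t]$ and $O(t^d(\log t)^{1/2+\varepsilon})$ linear steps.*

*Proof.* Let $\ell$ be a prime factor of $t$, let $\zeta=e^{2\pi i/\ell}$, and give $R[\zeta]$ the basis $\zeta,\dots,\zeta^{\ell-1}$. Consider the $R$-linear maps

$$\Sigma_\ell:R[x]/(x^\ell-1)\to R\times R[\zeta],\qquad f\mapsto(f(1),f(\zeta)),$$

$$\Phi_\ell:R[\zeta][y]/(y^\ell-1)\to R[\zeta]^\ell,\qquad f\mapsto(f(\zeta^k))_{k=0}^{\ell-1}.$$

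Both are ring isomorphisms, because $\ell$ is a unit. Applying $\Sigma_\ell$ in $x$, and then $\Phi_\ell$ in $y$ on the second component, gives

$$R[C_\ell^2]\cong R[C_\ell]\times R[\zeta]^\ell .$$

Embed each copy of $R[\zeta]$ in $R[C_\ell]$ by $f\mapsto\Sigma_\ell^{-1}(0,f)$. The result is a linear map $\iota_\ell:R[C_\ell^2]\to R[C_\ell]^{\ell+1}$ that preserves products. Reversing the steps gives a left inverse.

Fix $0<\eta<1/2$ and put $\sigma=\lceil(\ln X)^\eta\rceil$. Since $\ell\le(\ln X)^4$, Lemma 6.1 of the Appendix applies with exponent $\eta/5$. It shows that, for large $X$, both $\iota_\ell$ and its left inverse are composed of a fixed number of $\sigma$-admissible matrices and one insertion or deletion of coordinates.

By the Chinese remainder theorem, $\bigotimes_{\ell\mid t}\iota_\ell$ is a map

$$R[C_t^2]\to R[C_t]^\psi$$

that preserves products, and the Kronecker product of the left inverses is a left inverse for it. In the notation of Proposition 3.3, $w^J\le X^{2\eta+o(1)}\le t$. Hence either map can be applied to $t$ or more vectors at a cost of $O((\log t)^{\theta+5\eta})$ per entry. Choose $\theta$ and $\eta$ so that $\theta+5\eta\le1/2+\varepsilon$.

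Applied in two coordinates, this map turns a product in $R[C_t^j]$ into $\psi$ products in $R[C_t^{j-1}]$. We do this for $j=d,\dots,2$. At stage $j$ the map acts on $\psi^{d-j}t^{j-2}\ge t$ vectors. The total number of entries remains $O(t^d)$. □

**4.3. The main theorem.**

THEOREM 4.4. *For every $\varepsilon>0$ and $n\ge2$, there is a bilinear program with integer constants that multiplies two polynomials of degree less than $n$ at cost $O(n(\log n)^{1/2+\varepsilon})$. The same program is valid over every ring, and the implied constant depends only on $\varepsilon$.*

*Proof.* We first work over $R=R_p$. By Proposition 4.1 we may fix $d\ge3$ such that

$$3\,\frac{v_d}{u_d}\Bigl(\frac2d\Bigr)^{1/2}\le\frac12 .\tag{10}$$

The following algorithm computes $u_d$ independent products.

ALGORITHM 1. If $n$ is below a fixed threshold, multiply directly. Otherwise proceed as follows.

1. Choose $t$ by Lemma 4.2 with $X=(2n)^{1/d}$, and regard the factors as elements of $R[C_{t^d}]$.
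2. Reduce to $v_d$ products in $R[C_t^d]$ by Proposition 4.1.
3. Reduce these to $v_d\psi^{d-1}$ products in $R[C_t]$ by Proposition 4.3.
4. Compute the latter recursively as products of polynomials of degree less than $t$, in batches of $u_d$, and reduce modulo $x^t-1$.
5. Apply the output maps of steps 3 and 2.

Since $t^d\ge2n$, no coefficients wrap around in step 1. Write the total cost as $u_d\,n\,T(n)$. We have $\psi^{d-1}t=(2+o(1))n$, so for large $n$,

$$T(n)\le3\frac{v_d}{u_d}\,T(t)+O\bigl((\log n)^{1/2+\varepsilon}\bigr),\qquad\log t\le\frac2d\log n .$$

By (10) and induction, $T(n)=O((\log n)^{1/2+\varepsilon})$. Since $u_d$ is fixed, a single product also has cost (2).

We remove denominators as in [12]. Passing through the program in order, scale each value by a positive integer that is a unit of $R_p$, chosen to clear the denominators in that step. This gives a bilinear program with integer constants, at most three times as long. For each coefficient $c$ of the product it returns $N_pc$, where the integer $N_p$ is a unit of $R_p$.

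Do this for $p=2$ and for $p=3$. The integers $N_2$ and $N_3$ are coprime, so $c$ is a fixed integer combination of $N_2c$ and $N_3c$. Finally, a bilinear identity with integer coefficients holds in every ring. □

**5. The sine transform and Toeplitz equations.** We can now answer the two questions of the Introduction.

COROLLARY 5.1. *For every $\varepsilon>0$, each of the following has a program of cost $O(n(\log n)^{1/2+\varepsilon})$:*

(i) *the product of an $n\times n$ Toeplitz or Hankel matrix with a vector, over any ring;*

(ii) *the discrete Fourier transform of any length $n\ge2$, over $\mathbb C$;*

(iii) *the product of a real vector with a fixed matrix $\bigl(\sin(\phi jk+\beta_j+\gamma_k)\bigr)_{j,k=1}^n$, where $\phi,\beta_j,\gamma_k$ are real, over $\mathbb R$.*

*Up to diagonal scaling,* (iii) *includes $S_1$ and the other standard sine and cosine transforms.*

*Proof.* The entries of $Ax$ are consecutive coefficients of a product of two polynomials of degree less than $2n$. Reversing $x$ gives the Hankel case. This proves (i).

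For (ii) we use Bluestein's identity [8],

$$e^{i\phi jk}=e^{i\phi j^2/2}\,e^{-i\phi(j-k)^2/2}\,e^{i\phi k^2/2}.$$

It writes $(e^{i\phi jk})$ as a Toeplitz matrix between two diagonal matrices. The matrix in (iii) is the imaginary part of a product of the same form. It can thus be applied with four real Toeplitz products and $O(n)$ further real steps. □

Let $A$ in (1) be real and symmetric. The preconditioner of [9] is

$$P=S_1\operatorname{diag}(\mu_1,\dots,\mu_n)S_1,\qquad\mu_k=a_0+2\sum_{j=1}^{n-1}a_j\cos\frac{jk\pi}{n+1}.$$

In the next statement a real division also counts as one operation.

COROLLARY 5.2. *The numbers $\mu_k$ can be computed in $O(n(\log n)^{1/2+\varepsilon})$ real operations. If $A$ and $P$ are positive definite, the same bound holds for each step of the preconditioned conjugate gradient algorithm.*

*Suppose that the $a_j$ are the Fourier coefficients of a fixed, even, strictly positive function $f$ in the Wiener class. Then, for large $n$ and $0<\delta\le1/2$, the system* (1) *is solved to relative error $\delta$ in the $A$-norm in $O(n(\log n)^{1/2+\varepsilon}\log(1/\delta))$ real operations. The constant depends on $f$ and $\varepsilon$.*

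*Proof.* The $\mu_k$ are given by one cosine transform. One iteration requires a product with $A$, two products with $S_1$, and $O(n)$ other operations. Corollary 5.1 covers all of these.

The $\mu_k$ are values of a partial Fourier sum of $f$, and these sums converge uniformly. For large $n$, the spectra of $A$ and $P$ therefore lie in $[\frac12\min f,\,2\max f]$. The condition number of $P^{-1/2}AP^{-1/2}$ is thus bounded, and $O(\log(1/\delta))$ iterations suffice. □

*Remark.* Theorem 4.4 also improves exact solvers. The algorithm of [10] solves any nonsingular Toeplitz system over a field, using divisions and tests for zero, at $O(\log n)$ times the cost of polynomial multiplication. Its cost becomes $O(n(\log n)^{3/2+\varepsilon})$ over every field.

*Remark.* The network of §2 is fixed but extremely large, and we do not propose these programs for practical computation. The exponent $1/2$ comes from the width $s$ in the proof of Theorem 2.4. We do not know whether it can be lowered.

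**6. Appendix. The small transforms.** We supply the factorizations used in Proposition 4.3.

LEMMA 6.1. *Let $\eta>0$, and let $\ell$ be an odd prime that is a unit in $R$. There is $\sigma=O(\ell^\eta)$, with a constant depending only on $\eta$, such that $\Phi_\ell$ and $\Phi_\ell^{-1}$ are $\sigma$-admissible, and each of $\Sigma_\ell$ and $\Sigma_\ell^{-1}$ is a product of three $\sigma$-admissible matrices.*

*Proof.* If $f=\sum_jf_jx^j$, the coordinates of $f(\zeta)$ are $f_j-f_0$ for $1\le j<\ell$, and

$$f(1)=\ell f_0+\sum_{j\ge1}(f_j-f_0).$$

So $\Sigma_\ell$ subtracts coordinate $0$ from the others, multiplies it by $\ell$, and then adds the others to it. The middle step is monomial. Each outer step is similar to its inverse by a change of sign in coordinate $0$. Using a binary tree and carrying a copy of the input alongside, each outer step factors into $O(\log\ell)$ matrices of size $O(\ell)$. These have entries $0,\pm1$ and a bounded number of nonzero entries in each row and column. This settles $\Sigma_\ell^{\pm1}$.

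The matrix $\Phi_\ell$ has order $\ell(\ell-1)$. By Fourier inversion, its inverse is $\ell^{-1}\Phi_\ell$ followed by the permutation $k\mapsto-k$ of the blocks. Hence $\Phi_\ell^{-1}\sim\Phi_\ell$, and it remains to factor $\Phi_\ell$.

Lift each input coefficient from $R[\zeta]$ to $R[x]/(x^\ell-1)$ by inserting a zero constant term. Apply the matrix $(x^{jk})$, and return to $R[\zeta]$ by the subtraction step above. With $h=(\ell+1)/2$ we have

$$x^{jk}=x^{hk^2}\,x^{-h(k-j)^2}\,x^{hj^2}.$$

Multiplication by a power of $x$ is a permutation. Up to permutations, therefore, the matrix $(x^{jk})$ is convolution on $C_\ell^2$ with a fixed kernel having $\ell$ ones and all other entries zero.

Fix a power $q\ge4$ of $p$. Put $b=\lfloor q/2\rfloor$ and $e=\lceil\log_b\ell\rceil$. Write both exponents with $e$ digits in base $b$. The convolution becomes a product of polynomials in $2e$ variables, of degree less than $b$ in each, followed by summation of the coefficients that belong to the same element of $C_\ell^2$. Binary trees perform the summation with $O(\log\ell)$ sparse factors.

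Since $2b-2<q$, the polynomial product is a cyclic convolution on $C_q^{2e}$. After adjoining a primitive $q$th root of unity, it is computed by $2e$ layers of Fourier transforms of length $q$, one diagonal matrix, and $2e$ inverse layers. Write these matrices in coordinates over $R$. Each has $O(q^{2e})$ rows and columns, with a bounded number of nonzero entries in every row and column.

Every entry is an integer of absolute value $O(\ell)$, possibly divided by $q$. By its expansion in base $p$, it is a sum of $O(\log\ell)$ units $\pm p^j$. Thus we may take

$$\sigma=O\bigl(\ell^{\,2\log q/\log b-2}+\log\ell\bigr).$$

The exponent is less than $\eta$ when $q$ is large enough. □
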